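# Self-Consistent Probability Flows Accelerate EM for Gaussian Priors but Not for Bounded Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistent stochastic interpolants learn a distribution from corrupted samples by repeatedly restoring the observations with a transport built from the current estimate. Restoration by posterior sampling gives the EM algorithm, whose KL residual after $k$ rounds is $O(1/k)$. For Gaussian priors under Gaussian noise, Modi, Han, Vanden-Eijnden and Bruna observed numerically that the probability flow ODE improves this to $1/k^2$. We ask whether this acceleration comes from the ODE or from the prior. For Gaussian priors, we prove the $1/k^2$ rate with a dimension-free constant. For bounded data, we show that it is lost. In every dimension, and for every regular prior on a domain such as a cube or a ball, the ODE scheme can multiply the initial KL error by $k^{1-o(1)}$, and its worst-case rate exponent is no better than that of EM. On the line, a single trajectory with rate $O(1/k^2)$ forces the prior to be an analytic reweighting of the initialization.

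## 1 Introduction

In many applications the distribution of interest $\pi$ is seen only through a noisy channel $\mathcal K$, so one must solve $\mathcal K\pi=\mu$ from the law $\mu$ of the observations. The classical approach is EM, now implemented with diffusion models [2, 3]. It samples the posterior under the current estimate $\pi_k$ and takes the law of the samples as $\pi_{k+1}$.

The self-consistent stochastic interpolant (SCSI) of Modi et al. [1] replaces the posterior by a transport from $\mu_k=\mathcal K\pi_k$ to $\pi_k$. Their main experiments use the probability flow ODE. For a Gaussian prior and additive white Gaussian noise (AWGN), they prove a better linear rate for the ODE than for EM. They also observe a non-asymptotic rate $1/k^2$ in place of $1/k$, and leave its analysis open.

Does this acceleration survive when the data are bounded, as pixel intensities are? We show that it does not. With $H=\mathrm{KL}(\pi\|\pi_0)$, our results for the AWGN channel compare with EM as follows.

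| Scheme | Error $\mathrm{KL}(\pi\Vert\pi_k)$ | Residual $\mathrm{KL}(\mu\Vert\mu_k)$ |
|---|---|---|
| EM, any prior (classical) | never increases | at most $H/k$ |
| ODE, Gaussian $\pi$ and $\pi_0$ (Section 4) | never increases | $O(H/k^2)$ for $k\ge H$ |
| ODE, any regular bounded $\pi$ (Section 3) | can reach $k^{1-o(1)}H$ within $k$ rounds | no bound $O(H/k^\beta)$ with $\beta>1$ |

The last row is a worst case over initializations arbitrarily close to $\pi$. In dimension one we also rule out the rate $1/k^2$ along individual trajectories, outside an explicit analytic class.

**Additional related works.** The general guarantees of [1] are conditional. The Wasserstein bound assumes a contraction property of the transport. The KL bound assumes positive diffusion, a Lipschitz condition and a finite condition number. We know of no earlier non-asymptotic $1/k^2$ bound for the ODE scheme, and no earlier lower bound on its rate.

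The EM bound follows from [4]; see also [5, 6]. The restoration map is a finite-time version of the Kim–Milman map [7]. Its stability in the target is studied in [8, 9], which concern one application of the map. Mallows [10] proposed a related one-dimensional deconvolution by simulation and sorting. For linear equations with a positive operator, it is classical that iterating on the equation itself is quadratically faster than iterating on the normal equations [11].

Our proofs borrow Hermite estimates of moments [12], sign matching from total positivity [13], Selberg's polynomials [14], and the dyadic argument of the sewing lemma [15].

## 2 Preliminaries

### 2.1 The ODE Scheme

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $\mathcal K\rho=\rho*\gamma$. Other noise levels reduce to this one by scaling. As in [1, Section 5], we use the interpolant $x+\sqrt t\,w$ with $x\sim\rho$ and $w\sim\gamma$. Its density $\rho_t$ is transported by
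$$\dot X_t=-\tfrac12\nabla\log\rho_t(X_t).$$

If $X_1\sim\mathcal K\rho$, the backward flow exists almost surely and $X_t\sim\rho_t$ [16, Prop. 8.1.8]. Since $\mathbb E|\dot X_t|\le\frac12\sqrt{d/t}$, the limit $\Phi_\rho(X_1)=\lim_{t\downarrow0}X_t$ exists, has law $\rho$, and satisfies
$$\mathbb E|\Phi_\rho(X_1)-X_t|\le\sqrt{dt}.\tag{1}$$

We study the exact population scheme $\pi_{k+1}=(\Phi_{\pi_k})_\#\mu$. Equivalently,
$$\pi_{k+1}-\pi_k=(\Phi_{\pi_k})_\#(\mu-\mu_k).\tag{2}$$

**Notation.** We write $\|\nu\|$ for the total variation norm of a signed measure, which is the $L^1$ norm when it has a density. Constants $c,C>0$ and the terms $O(\cdot)$, $o(\cdot)$ may depend on the fixed data of each statement.

### 2.2 The EM Baseline

Let $\rho^+$ be the EM update of $\rho$ for any channel $\mathcal K'$, with observations drawn from $\mathcal K'\pi$. Then $\frac{d\rho^+}{d\rho}(x)=\mathbb E\big[\frac{d\mathcal K'\pi}{d\mathcal K'\rho}(y)\mid x\big]$, and Jensen's inequality gives
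$$\mathrm{KL}(\pi\|\rho^+)\le\mathrm{KL}(\pi\|\rho)-\mathrm{KL}(\mathcal K'\pi\|\mathcal K'\rho).\tag{3}$$
The EM residual is nonincreasing. Hence the EM iterates satisfy
$$\mathrm{KL}(\pi\|\pi_k)\le H,\qquad \mathrm{KL}(\mu\|\mu_k)\le\frac H{k+1},\qquad \sum_{j<k}\sqrt{\mathrm{KL}(\mu\|\mu_j)}\le2\sqrt{kH}.\tag{4}$$

## 3 Theoretical Analysis

We state two results for bounded priors. The proofs are in Appendix A.

### 3.1 Error Amplification in Every Dimension

**Assumption 1 (Regular bounded prior).** The prior $\pi$ is carried by a bounded open set $\Omega\subset\mathbb R^d$ whose boundary lies in the zero set of a nonzero polynomial. Its density $p$ is $C^2$ in $\Omega$ and lies between two positive constants there.

Balls, polytopes and their finite unions are allowed.

**Theorem 1 (Amplification and no acceleration).** *Let Assumption 1 hold and let $\eta\in(0,1)$. For every large $k$ there is a polynomial $f$ with $\sup_\Omega|f|=1$ and $\int f\,d\pi=0$ such that, for all sufficiently small $s>0$, the ODE scheme started at $\pi_0=(1-sf)\pi$ satisfies*
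$$\max_{j\le k}\mathrm{KL}(\pi\|\pi_j)\ge k^{1-\eta}H,\qquad \sum_{j<k}\sqrt{\mathrm{KL}(\mu\|\mu_j)}\ge\sqrt{k^{1-\eta}H}.$$
*In particular, no bound $\mathrm{KL}(\mu\|\mu_j)\le CH(j+1)^{-\beta}$ with $\beta>1$ holds on any neighborhood of $\pi$.*

The second inequality matches the EM upper bound (4) up to the arbitrarily small loss in the exponent.

The mechanism is a mismatch between what the data reveal and what the transport corrects. A polynomial of degree $n$ can be estimated from the observations with a noise amplification of about $\sqrt{n!}$. Acceleration would require correcting it in about $\sqrt{n!}$ rounds. However, the ODE sends all large observations into a very thin layer along $\partial\Omega$. A suitable polynomial that is negligible on this layer stays uncorrected for about $n!$ rounds, unless the error has already become large. Its residual is added to the iterate in every round, so it accumulates to about $n!/\sqrt{n!}=\sqrt k$.

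### 3.2 Rates Along a Single Trajectory

In Theorem 1 the initialization depends on the horizon $k$. On the line we can treat a fixed initialization at any distance from the truth. Let $F$ and $F_k$ be the distribution functions of $\pi$ and $\pi_k$.

**Theorem 2 (Acceleration forces analyticity).** *Let $\pi$ have a continuous positive density $p$ on $I=[-R,R]$. Suppose that the ODE scheme satisfies one of the following.*

- *(a) $\mathrm{KL}(\mu\|\mu_k)=O(k^{-2})$, where $\pi_0$ is any probability measure on $\mathbb R$.*
- *(b) $\mathrm{KL}(\mu\|\mu_k)=O(k^{-\beta})$ for some $\beta>4/3$, and $\pi_0(I)=1$.*
- *(c) $\mathrm{KL}(\mu\|\mu_k)=O(k^{-\beta})$ for some $\beta>1$, $\pi_0(I)=1$, and $\pi_k\ge c\pi$ for all $k$.*

*Then $F_0\circ F^{-1}$ is real-analytic on $(0,1)$, with positive derivative.*

Suppose that $p$ fails to be analytic at one interior point, as $p\propto1+|x|$ does. Then the rate $O(k^{-2})$ fails from every Gaussian initialization, and from the identity initialization $\pi_0=\mu$. From the uniform distribution on $I$, every exponent above $4/3$ fails.

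**Remark (Higher dimensions).** If $\pi$ and $\pi_0$ are product measures, the scheme acts coordinatewise and the residuals add. These conclusions therefore hold for product priors in every dimension.

## 4 Case Study: Gaussian Priors

Let $\pi=\mathcal N(b,\Sigma)$ and $\pi_0=\mathcal N(b_0,\Sigma_0)$, with $0\prec\Sigma,\Sigma_0\preceq\lambda\,\mathrm{Id}$. By [1, Section 5], the iterates are $\pi_k=\mathcal N(b_k,\Sigma_k)$, where
$$b_{k+1}=b_k+B_k(b-b_k),\qquad \Sigma_{k+1}=\Sigma_k+B_k(\Sigma-\Sigma_k)B_k,\tag{5}$$
and $B_k=\Sigma_k^{1/2}(\Sigma_k+\mathrm{Id})^{-1/2}$. The acceleration arises because each ODE step is an EM step for a less noisy channel.

**Proposition 3 (Virtual channel).** *Let $C_k=\Sigma_k^{1/2}(\Sigma_k+\mathrm{Id})^{1/2}$. The update (5) is the EM update for additive Gaussian noise with covariance $C_k-\Sigma_k$.*

*Proof.* For this channel the posterior under $\pi_k$ has mean $b_k+B_k(y-b_k)$ and covariance $\Sigma_k-B_kC_kB_k$, because $\Sigma_kC_k^{-1}=B_k$. Averaging over $y\sim\mathcal N(b,\Sigma+C_k-\Sigma_k)$ gives (5). ∎

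**Theorem 4 (Accelerated Gaussian rate).** *The error $\mathrm{KL}(\pi\|\pi_k)$ is nonincreasing, and for all $k\ge1$,*
$$2\,\mathrm{KL}(\mu\|\mu_k)\le|b-b_k|^2+\|\Sigma-\Sigma_k\|_F^2\le8(1+\lambda)^2\,\frac H{k^2}\Big(1+\frac{2H}k\Big).$$

This proves the rate observed in [1]. The covariances need not commute. The dimension and the smallest eigenvalues enter only through $H$.

**Remark (Sharpness).** In dimension one, (5) reads $\Sigma_{j+1}^{-1}-\Sigma^{-1}=(\Sigma_j^{-1}-\Sigma^{-1})/(1+\Sigma)$. Take $b_0=b$, $\Sigma=1/k$ and $\Sigma_0=2/k$. Then $H$ is constant and $\Sigma_k-\Sigma\ge1/(2ek)$, so the exponent $2$ is optimal.

**Remark (Non-Gaussian perturbations).** At a Gaussian prior, corruption followed by restoration is a Mehler operator $\mathcal P$. It is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$. Thus $\|(1-\mathcal P)^k\|\le1$ and $\|\mathcal P(1-\mathcal P)^k\|\le1/(k+1)$. The linearized scheme is therefore stable and accelerated in every direction, in contrast with Theorem 1.

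## 5 Conclusion

The ODE scheme is quadratically faster than EM for Gaussian priors. For every regular bounded prior it loses this gain in the worst-case exponent, and it also loses the monotonicity of EM.

These results concern the exact population iteration. The lower bounds are asymptotic in $k$, so they are compatible with an advantage of the ODE in early rounds or within a restricted model class. We prove no upper bound for bounded priors. We also do not know whether $4/3$ can be replaced by $1$ in Theorem 2(b), or whether Theorem 2 extends beyond products when $d\ge2$.

## A Proofs

### A.1 Polynomial Moments

For large $k$, set
$$\ell=\log\log k,\qquad n_k=\frac{2\log k}{\ell},\qquad \Lambda=16\sqrt{\log k}.$$
Then $(\log k)^{N/2}=k^{N/n_k}$ for every $N$, and $(C\ell)^{O(n_k)}=k^{o(1)}$.

Let $[f]$ be the sum of the absolute values of the coefficients of a polynomial $f$. We use the standard fact that, in degree at most $N$, the norm $[f]$ and the supremum and $L^2$ norms on any fixed ball agree up to factors $e^{O(N+1)}$.

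**Lemma 5.** *If $\nu$ is a signed measure on $\{|x|\le\Lambda/4\}$ and $\deg f\le N\le n_k$, then*
$$\Big|\int f\,d\nu\Big|\le k^{o(1)}[f]\big(k^{N/n_k}\|\mathcal K\nu\|+k^{-7}\|\nu\|\big).$$

*Proof.* The polynomial $v(y)=\mathbb E f(y+\mathrm iw)$, with $w\sim\gamma$, satisfies $v*\gamma=f$. Hence $\int f\,d\nu=\int v\,\mathcal K\nu$. Also
$$|v(y)|\le[f]\,C^N(1+|y|+\sqrt N)^N.$$
For $|y|\le\Lambda$ this is at most $[f]k^{N/n_k+o(1)}$. For $|y|>\Lambda$ we have
$$|\mathcal K\nu(y)|\le\|\nu\|e^{-|y|^2/4}\le\|\nu\|k^{-32}e^{-|y|^2/8},$$
and $\int(C|y|)^Ne^{-|y|^2/8}dy\le k^{1+o(1)}$. ∎

### A.2 Proof of Theorem 1

Write $\Phi=\Phi_\pi$.

**Lemma 6 (Large observations go to the boundary).** *The map $\Phi$ has a measurable left inverse almost everywhere, and*
$$\operatorname{dist}(\Phi(y),\partial\Omega)\le Ce^{-|y|^2/(4d)}\quad\text{for a.e. }y.$$

*Proof.* Let $p_t$ be the density of the interpolant. As $t\downarrow0$, $p_t\to p$ in $C^2_{\rm loc}(\Omega)$. The velocity is therefore locally Lipschitz in $\Omega$, uniformly in $t$. It is globally Lipschitz for $t$ bounded away from $0$. So each $x\in\Omega$ starts a unique trajectory $X_t$. Since $\Phi(y)\in\Omega$ almost everywhere, $x\mapsto X_1$ is a left inverse of $\Phi$.

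Let $r=\operatorname{dist}(x,\partial\Omega)$. For $t\le r^2$ we have $p_t\ge c$ on $B(x,r/2)$, and $|\nabla p_t|\le C/\sqrt t$ everywhere. The trajectory thus stays in this ball until $t_0=c_1r^2\le1$, for a small constant $c_1$. In particular $p_{t_0}(X_{t_0})\ge c$.

The matrix $\nabla^2\log p_t+\mathrm{Id}/t$ is $t^{-2}$ times a posterior covariance. This gives the Li–Yau bound
$$\frac d{dt}\log p_t(X_t)=\frac12\Delta\log p_t(X_t)\ge-\frac d{2t}.$$
Hence $\mu(X_1)\ge cr^d$. The claim follows from $\mu(y)\le Ce^{-|y|^2/4}$. ∎

**Lemma 7 (A polynomial that the ODE barely corrects).** *There is a polynomial $f$ with $\sup_\Omega|f|=1$, $\int f\,d\pi=0$ and $\int f^2d\pi\ge k^{-o(1)}$ such that every signed measure $\nu$ on $\overline\Omega$ satisfies*
$$\Big|\int f\,d\nu\Big|\le k^{o(1)}\big(k^{1/2}\|\mathcal K\nu\|+k^{-7}\|\nu\|\big),\tag{6}$$
$$\Big|\int(f\circ\Phi)\,\mathcal K\nu\Big|\le k^{o(1)}\big(k^{-1/2}\|\mathcal K\nu\|+k^{-7}\|\nu\|\big).\tag{7}$$

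*Proof.* Let $\omega\ne0$ be a polynomial vanishing on $\partial\Omega$. By Lemma 6 we may scale it so that $|\omega(\Phi(y))|\le e^{-|y|^2/(4d)}$. Set $n=\lfloor n_k/2\rfloor$ and $m=\lceil n/\ell\rceil$.

We seek $f=\omega^mq$, with $\deg q\le n+1$, such that
$$\int f\,d\pi=0,\qquad\int y^\alpha f(\Phi(y))\,dy=0\quad\text{for }|\alpha|<n.$$
These are $\binom{n-1+d}d+1$ linear conditions on $\binom{n+1+d}d$ coefficients. There is therefore a nonzero solution, which we normalize by $\sup_\Omega|f|=1$.

On some fixed ball in $\Omega$ we have $|\omega|\ge c$. Equivalence of norms then gives $[f],\sup_\Omega|q|\le k^{o(1)}$ and $\int f^2d\pi\ge k^{-o(1)}$. Since $\deg f\le(\frac12+o(1))n_k$, Lemma 5 gives (6).

Let $g=f\circ\Phi$, so that $|g(y)|\le k^{o(1)}e^{-m|y|^2/(4d)}$. Then $|\hat g|\le k^{o(1)}$ everywhere, and
$$\int|y|^n|g|\le k^{o(1)}(Cn/m)^{n/2}=k^{o(1)}.$$
We have $\Lambda^n=k^{1/2+o(1)}$ and $n!=k^{1+o(1)}$. The vanishing moments therefore give
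$$|\hat g(\xi)|\le\frac{|\xi|^n}{n!}\int|y|^n|g|\le k^{-1/2+o(1)}\quad\text{for }|\xi|\le\Lambda.$$
Finally, $|\widehat{\mathcal K\nu}(\xi)|\le\min(\|\mathcal K\nu\|,\|\nu\|e^{-|\xi|^2/2})$. Parseval's identity, split at $|\xi|=\Lambda$, gives (7). ∎

**The linearized scheme.** Define
$$\delta_0=f\pi,\qquad\delta_{j+1}=\delta_j-\Phi_\#\mathcal K\delta_j,\qquad\nu_j=\sum_{i<j}\delta_i.$$
Then $\delta_0-\delta_j=\Phi_\#\mathcal K\nu_j$. Because $\Phi$ has a left inverse, $\|\delta_0-\delta_j\|=\|\mathcal K\nu_j\|$. We claim that, for large $k$,
$$\max_{j\le k}\|\delta_0-\delta_j\|\ge k^{1/2-\eta/4}.\tag{8}$$

Suppose not. Then $\|\nu_j\|\le k^2$ for all $j\le k$, and (7) gives
$$\Big|\int f\,d(\delta_0-\delta_j)\Big|\le k^{-\eta/4+o(1)}\le\frac12\int f^2d\pi.$$
Summing over $j<k$ yields $\int f\,d\nu_k\ge k^{1-o(1)}$. But (6) gives $\int f\,d\nu_k\le k^{1-\eta/4+o(1)}$. This contradiction proves (8).

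**The nonlinear scheme.** If $\rho\to\pi$ in total variation among measures on $\overline\Omega$, then $\Phi_\rho\to\Phi$ in $\mu$-measure. Indeed, for fixed $t>0$ the velocities converge locally uniformly on $[t,1]\times\mathbb R^d$ with a common Lipschitz constant, so the flows down to time $t$ converge. The remaining displacement is controlled by (1), since $\|\mathcal K\rho-\mu\|\to0$.

Fix $k$, start the scheme at $(1-sf)\pi$, and put $\delta_j^s=(\pi-\pi_j)/s$. By (2),
$$\delta^s_{j+1}=\delta^s_j-(\Phi_{\pi_j})_\#\mathcal K\delta^s_j.$$
Hence $\|\delta_j^s\|\le2^j$, and $\pi_j\to\pi$ in total variation as $s\to0$.

If $\delta^s_j\to\delta_j$ weakly, then $\mathcal K\delta^s_j\to\mathcal K\delta_j$ in $L^1$ by dominated convergence. The convergence of the maps then gives $\delta^s_{j+1}\to\delta_{j+1}$ weakly. By induction, weak convergence holds for every $j$.

The total variation norm is weakly lower semicontinuous. So, for some $j\le k$ and all small $s$, (8) gives
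$$\|\pi_j-\pi_0\|\ge\tfrac12s\,k^{1/2-\eta/4}.$$
For $s\le\frac12$ we have $\|\pi-\pi_0\|\le s$ and $H\le s^2$. By (2), $\|\pi_j-\pi_0\|\le\sum_{i<k}\|\mu-\mu_i\|$. Pinsker's inequality now gives both claims. ∎

### A.3 Proof of Theorem 2

We show that the rounds from $k$ to $2k$ compose to a holomorphic map very close to the identity. The infinite composition is then analytic.

**Setup.** Let $M$ and $M_r$ be the distribution functions of $\mu$ and $\mu_r$. They are entire, with positive derivative on $\mathbb R$. Trajectories do not cross, so each $\Phi_{\pi_r}$ is nondecreasing. Therefore
$$F_r=\psi_r\circ F_{r+1},\qquad\text{where }\psi_r=M_r\circ M^{-1}$$
fixes $0$ and $1$. For $i<j$ define
$$\psi_{ij}=\psi_i\circ\dots\circ\psi_{j-1},\qquad W_{ij}=\sum_{r=i}^{j-1}(M-M_r),$$
$$w_{ij}=W_{ij}\circ M^{-1},\qquad e_{ij}=\mathrm{id}-\psi_{ij}-w_{ij}.$$
Thus $F_i=\psi_{ij}\circ F_j$. The function $e_{ij}$ is the error made by adding the steps instead of composing them, and $e_{i,i+1}=0$.

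Let $k=2^L$ be large. All estimates below are uniform over $k\le i<j\le2k$, and we write $\tau=j-i$. By Pinsker's inequality, $\|\mu-\mu_r\|\le\varepsilon$ for $k\le r\le2k$, where:

- in case (a), $\varepsilon=C/k$;
- in cases (b) and (c), $\varepsilon=k^{-a}$ with $\theta<a<1$, where $\theta=2/3$ in (b) and $\theta=1/2$ in (c).

In cases (b) and (c), fix $\theta<a'<a''<a$. We use the following parameters.

| Case | $n$ | $m$ | $h$ |
|---|---|---|---|
| (a) | $\lfloor(\log k)^{3/4}\rfloor$ | $n$ | $1/(4n)$ |
| (b) | $\lfloor2\log\tau/(3\ell)\rfloor$ | $\lceil n/2\rceil$ | $2/(a'n_k)$ |
| (c) | $\lfloor\log\tau/\ell\rfloor$ | $\lceil n_k/\sqrt\ell\rceil$ | $1/n_k$ |

In each case $nh\le1-3t_0$ for a fixed $t_0>0$. With $\varpi=3.14\ldots$, put
$$x(t)=-R\cos\varpi t,\qquad \omega(x)=1-x^2/R^2,$$
$$Y=M^{-1}\circ F_j,\qquad E=\{x\in I:|Y(x)|\le\ell\}.$$

**Lemma 8 (Shape of the iterates).** *For $k\le j\le2k$ we have $\|F_j-F\|_\infty\le C/n_k$, and*
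$$Y(x(t+h))-Y(x(t))\ge ch\quad\text{whenever }t,t+h\in[t_0,1-t_0].\tag{9}$$
*In case (a), also $\pi_j(|x|\ge R+\sigma)\le Ce^{-cn_k\sqrt\sigma}$ for $0<\sigma\le1$.*

*Proof.* We use Selberg's minorants [14]. For each open arc $(\alpha,\beta)$ of $\mathbb R/2\mathbb Z$, there is a trigonometric polynomial $S$ of degree at most $N$ such that
$$0\le\mathbf 1_{(\alpha,\beta)}-S\le\varphi_N(\cdot-\alpha)+\varphi_N(\cdot-\beta),\qquad\int(\mathbf 1_{(\alpha,\beta)}-S)=\frac2{N+1}.$$
Here $\varphi_N$ is the Fejér kernel normalized by $\varphi_N(0)=1$.

For $(\alpha,\beta)\subset[0,1]$ and $J=(x(\alpha),x(\beta))$, the function $S(t)+S(-t)$ is a polynomial $S_J$ in $x(t)$ of degree at most $N$. On $I$ it satisfies $S_J\le\mathbf 1_J$ and $|S_J|\le4$. With $\tilde p(t)=p(x(t))|x'(t)|$,
$$\pi(J)-\int S_J\,d\pi=\int_{-1}^1(\mathbf 1_{(\alpha,\beta)}-S)\,\tilde p\le C/N.\tag{10}$$

*Cases (b) and (c).* Take $N=\lfloor a''n_k\rfloor$. All iterates are supported in $I$, so Lemma 5 gives $\pi_j(J)\ge\int S_J\,d\pi-o(1/N)$. Applying this to the intervals on either side of a point proves the uniform bound on $F_j-F$.

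For the arc $(t,t+h)$, continuity of $\tilde p$ shows that the integral in (10) equals $(\tilde p(t)+o(1))\,2/N$, uniformly in $t$. In case (b) this gives
$$\pi_j(J)\ge\tilde p(t)(h-2/N)-o(h)\ge ch.$$
In case (c), $\pi_j(J)\ge ch$ by assumption. Since $(M^{-1})'\ge1$, (9) follows.

*Case (a).* Let $\bar\pi_j$ be the image of $\pi_j$ under projection onto $[-\Lambda/4,\Lambda/4]$. Since $\pi_j(|x|>\Lambda/4)\le2\mu_j(|y|>\Lambda/4)\le C/k$, we have
$$\|\mathcal K\bar\pi_j-\mu\|\le C/k.\tag{11}$$
Let $T_N$ be the Chebyshev polynomial of degree $N=\lfloor n_k/4\rfloor$. Lemma 5 gives $\int T_N(x/R)^2d\bar\pi_j\le2$. The tail bound follows from $T_N(1+\sigma/R)\ge\frac12e^{cN\sqrt\sigma}$.

Now construct $S_J$ on $[-2R,2R]$ instead of $I$. Chebyshev's extremal property gives $|S_J(x)|\le4|T_N(x/R)|$ outside $I$. Hence
$$\int_{|x|>2R}|S_J|\,d\bar\pi_j\le8/T_N(2)=o(1/N).$$
The previous argument again gives $\|F_j-F\|_\infty\le C/n_k$. This implies (9), because $hn_k\to\infty$. ∎

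**Lemma 9 (Sign matching).** *Let $P$ be a real polynomial of degree at most $n$. There is a polynomial $q$ of degree at most $n$, with leading coefficient $\pm1$ and all roots in $I$, such that $f=\omega^mq$ satisfies*
$$[P]\le e^{O(m+1/h)}\int_Ef(x)P(Y(x))\,dx.$$

*Proof.* Assume $P\neq0$. For each real root $y_r$ of $P$, counted with multiplicity, choose $x_r\in I$ such that, within $I$, $Y\le y_r$ to the left of $x_r$ and $Y\ge y_r$ to the right. For one choice of sign, $q=\pm\prod(x-x_r)$ satisfies $qP(Y)\ge0$ on $E$.

By Lemma 8, $Y(x(t))$ is bounded by a constant for $t\in[t_0,1-t_0]$. In particular, these points $x(t)$ lie in $E$.

Take any $n+1$ points of $[t_0,1-t_0]$ in one progression $t+h\mathbb Z$. By (9), their ordered images $z_0,\dots,z_n$ under $Y\circ x$ satisfy $|z_r-z_{r'}|\ge ch|r-r'|$. Lagrange interpolation gives
$$[P]\le\max_r|P(z_r)|\sum_{r=0}^n\frac{(C/h)^n}{r!\,(n-r)!}\le e^{2C/h}\max_r|P(z_r)|.$$
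So the set of $t\in[t_0,1-t_0]$ where $|P(Y(x(t)))|<e^{-2C/h}[P]$ meets each progression in at most $n$ points. Its measure is at most $nh$, and its complement in this interval has measure at least $t_0$.

We obtain a subset of $E$, of measure at least $c$, on which $|P(Y)|\ge e^{-2C/h}[P]$ and $\omega\ge c$. By Cartan's lemma, $\{|q|<\delta^{\deg q}\}$ has measure at most $4e\delta$. Take $\delta$ to be a small constant and integrate over what remains. The claim follows since $n\le1/h$. ∎

Let $U=M([-\ell,\ell])$.

**Lemma 10 (Residuals cancel in the bulk).** *There are numbers $\zeta=\zeta(k)\le e^{-\sqrt{\log k}}$ and $A=\zeta^{-o(1)}$ such that*
$$\sup_{z\in\mathbb C,\ |z|\le3\ell}|W_{ij}(z)|\le A\Big(\zeta\sqrt{\tau/k}+\sup_U|e_{ij}|\Big).$$

*Proof.* Write $W=W_{ij}$. We have $|\widehat{W'}(\xi)|\le\tau\min(\varepsilon,2e^{-\xi^2/2})$. Fourier inversion, split at $|\xi|=\Lambda$, gives
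$$|W^{(r+1)}(z)|\le\tau\varepsilon\,e^{4\ell\Lambda}\Lambda^r\qquad\text{for }0\le r\le n_k,\ |z|\le3\ell.\tag{12}$$
Let $P$ be the Taylor polynomial of $W$ at $0$ of degree $n$. On this disc,
$$|W-P|\le\mathcal T:=\tau\varepsilon\,e^{5\ell\Lambda}\frac{(3\ell\Lambda)^n}{n!}.$$

Take $f$ from Lemma 9. On $E$ we have $F_j-F_i=W(Y)+e_{ij}(F_j)$ and $|f|\le C^n$. Therefore
$$\sup_{|z|\le3\ell}|W|\le(C\ell)^ne^{O(m+1/h)}\Big(\Big|\int_Ef\,(F_j-F_i)\Big|+\mathcal T+\sup_U|e_{ij}|\Big).\tag{13}$$

On $I\setminus E$ we have $\min(F_j,1-F_j)\le e^{-\ell^2/4}$. By Lemma 8, $\omega\le C/n_k$ there. In case (c), the assumption $\pi_j\ge c\pi$ improves this to $\omega\le Ce^{-\ell^2/4}$.

*Cases (b) and (c).* The prefactor in (13) is $k^{o(1)}$. We bound three quantities by $k^{o(1)}\varepsilon\tau^\theta$.

- **The Taylor error.** Since $1/n!\le e^{n_k}n_k^{-n}$, we have $\mathcal T\le k^{o(1)}\tau\varepsilon\,e^{-n\ell/2}\le k^{o(1)}\varepsilon\tau^\theta$.
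- **The integral over $I$.** Integrate by parts and apply Lemma 5 to $\nu=\pi_j-\pi_i$, with $N=n+2m+1$. Here $\|\mathcal K\nu\|\le2\varepsilon$ and $k^{N/n_k}\le k^{o(1)}\tau^\theta$.
- **The integral over $I\setminus E$.** By (2), $|F_j-F_i|\le\tau\varepsilon$. On this set, $\omega^m\le k^{o(1)}\tau^{-1/3}$ in case (b), and $\omega^m\le1/k$ in case (c).

The lemma follows with $\zeta=k^{\theta-a}$, because $\theta\ge1/2$.

*Case (a).* The prefactor in (13) is $e^{o(n\ell)}$, and $\mathcal T\le e^{-n\ell/5}$. By integration by parts, (11) and Lemma 5,
$$\Big|\int_{-\Lambda/4}^{\Lambda/4}f\,(F_j-F_i)\Big|\le k^{-1+o(1)}.$$

Let $\sigma=(\log k)^{-1/10}$. On $\{|x|\le R+\sigma\}\setminus E$ we have $|\omega|\le C\sigma$, so $|f|\le e^{-n\ell/10+O(n)}$. On $R+\sigma<|x|\le\Lambda/4$ we have $|f|\le e^{O(n\ell)}$ and $|F_j-F_i|\le Ce^{-cn_k\sqrt\sigma}$, where $n\ell=o(n_k\sqrt\sigma)$. Thus (13) gives
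$$\sup_{|z|\le3\ell}|W|\le e^{o(n\ell)}\Big(e^{-n\ell/10}+\sup_U|e_{ij}|\Big).$$

Separately, $|W(0)|\le\tau\varepsilon$ and (12) with $r=0$ bound the same supremum by $e^{o(n\ell)}\tau/k$. Since $\min(e^{-n\ell/10},\tau/k)\le e^{-n\ell/20}\sqrt{\tau/k}$, the lemma holds with $\zeta=e^{-n\ell/20}$. ∎

**Dyadic composition.** Fix a nondegenerate compact interval $U_0\subset(0,1)$. Choose $r_0>0$ such that $M^{-1}$ extends holomorphically to the complex $3r_0$-neighborhood of $U_0$. Let $\varrho=e^{-4\ell^2}$. For $0\le s\le L$, let $D_s$ be the union of

- the closed real $(1-s/L)\varrho$-neighborhood of $U$, and
- the closed complex $\big(r_0+(1-s/L)\varrho\big)$-neighborhood of $U_0$.

Since $\mu(y)\ge ce^{-(|y|+R)^2/2}$, on $D_0$ we have $|M^{-1}|\le2\ell$ and $|(M^{-1})'|\le e^{O(\ell^2)}=\zeta^{-o(1)}$.

Put $\zeta_s=\zeta\,2^{(s-L)/2}$. By Lemma 10 and Cauchy's estimate, we can enlarge $A=\zeta^{-o(1)}\ge1$ so that, whenever $j-i=2^s$,
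$$\sup_U|e_{ij}|\le\zeta_s\quad\Longrightarrow\quad\sup_{D_0}\big(|w_{ij}|+|w_{ij}'|\big)\le A\zeta_s.\tag{14}$$
For large $k$ we have $2LA^2\zeta\le1$ and $2A\zeta\le\varrho/L$.

We prove by induction that, if $j-i=2^s$, then $\psi_{ij}$ extends to $D_s$, holomorphically on the complex part, and
$$\sup_{D_s}|e_{ij}|\le2sA^2\zeta_s^2.\tag{15}$$
The right side is at most $\zeta_s$, so (15) implies the conclusion of (14). The case $s=0$ holds because $e_{i,i+1}=0$.

Split a block $[i,j]$ of length $2^{s+1}$ at its midpoint $r$. For $u\in D_{s+1}$, let $u'=\psi_{rj}(u)$. Then $|u'-u|\le2A\zeta_s\le\varrho/L$, and $u'$ is real when $u$ is real. So the segment $[u,u']$ lies in $D_s$, and $\psi_{ij}(u)=\psi_{ir}(u')$ is defined. Moreover,
$$e_{ij}(u)=e_{rj}(u)+e_{ir}(u')+w_{ir}(u')-w_{ir}(u).$$
Its modulus is at most $(4s+2)A^2\zeta_s^2\le2(s+1)A^2\zeta_{s+1}^2$. This proves (15).

**Passing to the limit.** Taking $s=L$ gives
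$$|\psi_{k,2k}-\mathrm{id}|\le2A\zeta\le e^{-\frac12\sqrt{\log k}}$$
on the complex $r_0$-neighborhood of $U_0$. This bound is summable over $k=2^L$. For a sufficiently large power of two $k$, all the compositions $\psi_{k,2^rk}$ are therefore holomorphic on the $r_0/2$-neighborhood of $U_0$, and lie within $r_0/4$ of the identity there.

By Montel's theorem, a subsequence converges to a holomorphic map $\psi$. Cauchy's estimate gives $|\psi'-1|\le1/2$ on $U_0$. Since $F_{2^rk}\to F$ uniformly by Lemma 8, we obtain $F_k\circ F^{-1}=\psi$ on $U_0$.

Thus $\psi$ is strictly increasing on $U_0$ and maps its interior into $(0,1)$. The finite composition $\psi_{0k}$ is an increasing analytic diffeomorphism of $(0,1)$. Hence $F_0\circ F^{-1}=\psi_{0k}\circ\psi$ is analytic with positive derivative in the interior of $U_0$. Since $U_0$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 4

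Since $\Sigma_{j+1}=(\mathrm{Id}-B_j^2)\Sigma_j+B_j\Sigma B_j$, induction gives $0\prec\Sigma_j\preceq\lambda\,\mathrm{Id}$. Put
$$r_j=b-b_j,\qquad\Delta_j=\Sigma-\Sigma_j,\qquad\mathcal E_j=|r_j|^2+\|\Delta_j\|_F^2,$$
and define two weighted errors
$$u_j=|C_j^{-1/2}r_j|^2+\|C_j^{-1/2}\Delta_jC_j^{-1/2}\|_F^2,\qquad v_j=|C_j^{1/2}r_j|^2+\|C_j^{1/2}\Delta_jC_j^{1/2}\|_F^2.$$
By the Cauchy–Schwarz inequality, $\mathcal E_j^2\le u_jv_j$.

**Decrease of $\mathcal E_j$.** Work in an eigenbasis of $\Sigma_j$, and let $\beta_\alpha\in(0,1)$ be the eigenvalues of $B_j$. By (5), the entries of $r_j$ are multiplied by $1-\beta_\alpha$, and those of $\Delta_j$ by $1-\beta_\alpha\beta_{\alpha'}$. We have $1-(1-x)^2\ge x$ on $[0,1]$, and $C_j=B_j(\Sigma_j+\mathrm{Id})\preceq(1+\lambda)B_j$. Hence
$$\mathcal E_j-\mathcal E_{j+1}\ge\frac{v_j}{(1+\lambda)^2}.$$
We may assume $\mathcal E_k>0$. For $j<k$ it follows that
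$$\frac1{\mathcal E_{j+1}}-\frac1{\mathcal E_j}\ge\frac{\mathcal E_j-\mathcal E_{j+1}}{\mathcal E_j^2}\ge\frac1{(1+\lambda)^2u_j}.\tag{16}$$

**Control of $u_j$.** Let $\phi(z)=z-\log(1+z)$. Let $z_\alpha>-1$ be the eigenvalues of $C_j^{-1/2}\Delta_jC_j^{-1/2}$. The residual of the virtual channel in Proposition 3 is
$$\kappa_j=\frac12|C_j^{-1/2}r_j|^2+\frac12\sum_\alpha\phi(z_\alpha).$$
By (3), $\mathrm{KL}(\pi\|\pi_j)$ is nonincreasing and $\sum_j\kappa_j\le H$.

From $\phi(z)\ge z^2/(2+2|z|)$ we get $z^2\le4\phi(z)+4\phi(z)^2$. Therefore $u_j\le8\kappa_j+16\kappa_j^2$. The function $\kappa\mapsto1/(8\kappa+16\kappa^2)$ is convex and decreasing. Summing (16) and applying Jensen's inequality gives
$$\frac{(1+\lambda)^2}{\mathcal E_k}\ge\frac k{8H/k+16H^2/k^2},$$
which is the claimed bound on $\mathcal E_k$.

**The residual.** Using $\phi(z)\le z^2/(1+z)$ in the Gaussian KL formula,
$$2\,\mathrm{KL}(\mu\|\mu_k)\le r_k^\top(\Sigma_k+\mathrm{Id})^{-1}r_k+\operatorname{Tr}\big[(\Sigma_k+\mathrm{Id})^{-1}\Delta_k(\Sigma+\mathrm{Id})^{-1}\Delta_k\big]\le\mathcal E_k.\qquad∎$$
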